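# SCALEPHM: SAMPLE-OPTIMAL PERSONALIZATION WITH UNKNOWN HYPERCOMPLEX BASES THROUGH OPERATOR SCALING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized federated learning must extract shared structure from clients that each hold very few examples. We determine how few for linear layers built by Parameterized Hypercomplex Multiplication (PHM), in which $n^3$ private parameters mix $n$ shared bases. Under Gaussian inputs, the answer is set by the *density* $\rho$ of the span of the bases: the largest ratio between the dimension of a subspace and the dimension of its joint range. With fewer than $\lceil n\rho\rceil$ noiseless examples, a client cannot recover its layer even if it is given the bases. We give an efficient federated algorithm, ScalePHM, that does not know the bases and reaches any accuracy with $O(\lceil n\rho\rceil)$ examples per client. The constant is absolute, and no genericity, incoherence or client-diversity condition is imposed. For well-spread bases and $n^3$ up to a constant fraction of the output dimension, training takes three examples per client and a new client needs one. We also prove a risk bound under noise and misspecification, and lower bounds on the total sample size and the noise terms.

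## 1 INTRODUCTION

Federated learning is most useful when no client has enough data to learn alone. Personalized methods therefore split a model into a shared part and a private part. Such a split has two costs: the examples a client needs once the shared part is known, and the examples each client must hold for the shared part to be learnable at all.

FedPHM (Anonymous, 2027) makes this split inside a layer. It writes a client's weight as $\sum_{i\le n}A_i\otimes S_i$ (Zhang et al., 2021), shares the bases $S_i$, and keeps the $n\times n$ interactions $A_i$ private. Its authors observe that client differences can have full rank, and they model the risk with $m$ local examples as an approximation error plus $\sigma^2n^3/m$. That model is heuristic and takes the bases as given. This leaves a basic question: how many examples per client does a PHM split require when its bases must be learned?

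Parameter counting does not answer it. One example returns a whole output vector, and bases of the same shape can require anywhere from one to $n^2$ examples. Moreover, the outputs that identify the private parameters may be arbitrarily faint. They must be amplified, and the right amplification depends on the unknown bases.

We show that **not knowing the bases costs only a constant factor in examples per client, for every choice of bases.** Our method, ScalePHM, learns the bases together with a metric on the outputs. The server updates this metric by operator scaling of its current estimate. A potential function, defined through the scaling of the true bases, then contracts from a zero initialization.

This paper makes three contributions:

1. We prove that the per-client sample complexity of PHM personalization with unknown bases is $\Theta(\lceil n\rho\rceil)$, with no logarithmic factor.
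2. We prove a representation–estimation trade-off that includes the cost of learning the bases. The client layers need not have PHM form.
3. With batches of size $m$, training uses $\widetilde O(d_{\rm in}+nm)$ examples in total for any Gaussian client population. We show that order $d_{\rm in}$ examples are necessary, and give lower bounds for both noise terms.

## 2 Related Work

The theory of shared representations mainly concerns scalar responses whose regression vectors lie in a common subspace (Tripuraneni et al., 2021; Collins et al., 2021; Thekumparampil et al., 2021). The sharpest rates are due to Niu et al. (2024), Ding et al. (2026) and Cai et al. (2026). They depend on the spectrum of the task covariance, and a new task needs at least one example per private parameter. Zhang et al. (2024) allow vector responses, with a free head for each output. Magakyan et al. (2026) learn shared low-rank factors from scalar measurements. PHM differs because its private parameters are tied across outputs. We know of no earlier method that attains the per-client threshold of each unknown family in this setting.

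For a *known* linear family of matrices, recovery from matrix–vector products is studied by Halikias and Townsend (2022) and Amsel et al. (2026). The latter obtain bounds in terms of the family's dimension, using chosen queries on both sides. Our examples are random and one-sided, and the family itself must be learned.

With fixed bases, PHM layers form a blow-up of a matrix space. Ranks of blow-ups are studied by Derksen and Makam (2017) and, for generic rectangular factors, by Gesmundo et al. (2022). Our density is the shrunk-subspace ratio of that theory. Its link to scaling (Lemma 1) is a version of a theorem of Gurvits (2004); see also Garg et al. (2020). Our proof of it follows Bennett et al. (2008).

Several other ingredients are borrowed. Sample splitting and discarding ill-conditioned clients appear in Thekumparampil et al. (2021), independent replicas in Niu et al. (2024), and whitened task statistics in Cai et al. (2026). The server's fixed-point iteration is of the type studied by Helton et al. (2007). The auxiliary Lemma 2 concerns matrices of the kind treated by Haagerup and Thorbjørnsen (1999). Its proof combines Cotlar–Stein almost orthogonality with the Fock-space approach to matrix concentration (Bandeira et al., 2026; see also Heidary, 2026).

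## 3 ScalePHM: Joint Learning of Bases and Output Scaling

This section gives the model, the density, the local fit, and the aggregation procedure.

### 3.1 Block Model of Client Layers

Let $d_{\rm out}=nr$ and $d_{\rm in}=nq$, with $n\le\min(r,q)$. A layer $W\in\mathbb R^{nr\times nq}$ has $n^2$ blocks $W_{ab}$ in the Euclidean space $\mathbb B=\mathbb R^{r\times q}$. Each client independently draws $W$ from an unknown population and observes independent examples

$$y=Wx+\xi,\qquad x\sim\mathcal N(0,I),\quad \xi\sim\mathcal N(0,\sigma^2I). \tag{1}$$

The excess prediction risk of $\widehat W$ is $\|\widehat W-W\|_F^2$.

Write $|\cdot|_p$ for the $L^p$ norm and $\|\cdot\|$ for the operator norm. We assume that, for some $\mu\ge1$,

$$|\langle F,W\rangle|_p\le\sqrt{\mu p}\;|\langle F,W\rangle|_2\qquad\text{for all }F\text{ and all }p\ge2. \tag{2}$$

Every Gaussian population has $\mu=O(1)$, whatever its mean and covariance. Every bounded population has finite $\mu$. This parameter affects only the number of clients.

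For a nonzero subspace $\mathcal S\subseteq\mathbb B$ of dimension at most $n$, let $\mathcal V_{\mathcal S}$ be the set of layers whose blocks all lie in $\mathcal S$. These are the PHM layers with bases spanning $\mathcal S$. The approximation error is $E_{\mathcal S}=\mathbb E\operatorname{dist}_F(W,\mathcal V_{\mathcal S})^2$.

Let $[W]$ be the $rq\times n^2$ matrix whose columns are the blocks of $W$ (Van Loan and Pitsianis, 1993), and put $\Sigma=\mathbb E[W][W]^\top$. Operators on $\mathbb B$ act on layers block by block. For an $r\times r$ matrix $\Lambda$, let $\bar\Lambda$ be left multiplication by $\Lambda$ on $\mathbb B$. The partial trace $\pi$ is defined by $\operatorname{tr}(\pi(X)\Lambda)=\operatorname{tr}(X\bar\Lambda)$. It preserves the positive semidefinite order.

### 3.2 Density and Output Scaling

Let $\operatorname{ran}\mathcal U\subseteq\mathbb R^r$ be the span of all columns of all matrices in $\mathcal U$. Define

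$$\rho(\mathcal S)=\max_{0\ne\mathcal U\subseteq\mathcal S}\frac{\dim\mathcal U}{\dim\operatorname{ran}\mathcal U},\qquad m^\star(\mathcal S)=\lceil n\rho(\mathcal S)\rceil, \tag{3}$$

where $\mathcal U$ ranges over subspaces.

For $\kappa>0$, let $\chi_\kappa(\mathcal S)$ be the least $\chi$ for which there are a matrix $I\preceq Q\preceq\chi I$ and a basis $(S_i^\star)$ of $\mathcal S$ with

$$\operatorname{tr}(S_i^{\star\top}QS_j^\star)=\delta_{ij},\qquad \sum_iS_i^\star S_i^{\star\top}\preceq\kappa Q^{-1}. \tag{4}$$

Thus $\chi_\kappa$ measures how much rescaling is needed to spread the bases over the outputs.

**Lemma 1.** *If $\kappa>\rho(\mathcal S)$, then $\chi_\kappa(\mathcal S)<\infty$.*

### 3.3 Local Ridge Fit and Acceptance Test

The algorithm takes a batch size $m$, a cohort size $K$, a target $\varepsilon>0$, a failure probability $\delta\le1/2$, and a bound $D\ge\max(\varepsilon,\mathbb E\|W\|_F^2)$. For an absolute constant $C_1$, set

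$$\lambda=\frac{C_1n}{m},\quad \nu=\frac{\varepsilon}{n\lambda},\quad T=\Big\lceil\log_2\frac{n(1+\lambda)D}{\varepsilon}\Big\rceil,\quad \ell=\Big\lceil\log\frac{20T(K+rq)}{\delta}\Big\rceil. \tag{5}$$

The server state is $(S,\Pi,\Lambda)$. The columns of $S$ are at most $2n$ bases $S_i\in\mathbb B$. The linear map $\Pi$ assigns coefficients to a block, and $\Lambda\succ0$ is an $r\times r$ output scaling. Define

$$H=S^\top\bar\Lambda^{-1}S+\lambda I,\qquad \Phi_S(\Lambda)=\lambda SH^{-1}S^\top. \tag{6}$$

The map $\Phi_S$ is monotone, and $\Phi_S(\Lambda)$ is dominated by both $SS^\top$ and $\lambda\bar\Lambda$.

On its first batch, a client fits $\widehat W=\sum_iA_i\otimes S_i$ by minimizing

$$\frac1m\sum_{j=1}^m\big\|(I_n\otimes\Lambda^{-1/2})(y_j-\widehat Wx_j)\big\|^2+\lambda\sum_i\|A_i\|_F^2. \tag{7}$$

The client *accepts* the fit if the Hessian of (7) dominates half its expectation. The test uses only the inputs, and a client that fails it can retry on another batch.

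During training, a further batch gives the unbiased proxy

$$\widetilde W=\widehat W+\frac1m\sum_{j=1}^m(y_j-\widehat Wx_j)x_j^\top. \tag{8}$$

### 3.4 Basis Aggregation and Server Rescaling

#### 3.4.1 Single-Phase Pipeline

Start from $S=0$, $\Pi=0$ and $\Lambda=D(1+1/\lambda)I$. Run the following phase $T$ times.

1. Draw fresh clients until $2K$ have accepted. Call the first $K$ *trainers* and the rest *auditors*.
2. Each forms $\widetilde W$ on its second batch. Each trainer also forms a proxy $\widetilde W'$ on its third. Over the trainers, define $\widetilde M=K^{-1/2}\bar\Lambda^{-1/2}([\widetilde W_1],\dots,[\widetilde W_K])$, and define $\widetilde M'$ likewise.
3. Run $O(\ell)$ steps of randomized subspace iteration on $\widetilde M$ with $2n$ columns. Let $U$ be an orthonormal basis of the resulting subspace of $\mathbb B$.
4. Put $G=U^\top\widetilde M\widetilde M^\top U+\lambda I$ and $V=\widetilde M^\top UG^{-1/2}$. Set
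$$S_+=\bar\Lambda^{1/2}\widetilde M'V,\qquad \Pi_+=G^{-1/2}U^\top\bar\Lambda^{-1/2},\qquad J=S_+\Pi_+.$$
5. On its third batch, each auditor computes the residuals $y_j-(J\widetilde W)x_j$, with blocks $e_{ja}\in\mathbb R^r$. It uploads $\frac1m\sum_{j,a}e_{ja}e_{ja}^\top$. Let $\widehat\Psi$ be the average upload.
6. Put $\Gamma=\Lambda/4+\nu I+\widehat\Psi$. Starting from $\Lambda^{(0)}=\Gamma$, iterate
$$\Lambda^{(i+1)}=\Gamma+\pi\big(\Phi_{S_+}(\Lambda^{(i)})\big).$$
Set $\Lambda_+=\Lambda^{(i)}$ for the first $i$ with $\Lambda^{(i+1)}\preceq2\Lambda^{(i)}$.

A new client applies (7) to the final state, using one batch. We write $\mathrm{Risk}$ for its expected squared error, given the final state and acceptance.

#### 3.4.2 Communication and Sample Cost

The matrices $\widetilde M$ and $\widetilde M'$ are never assembled. Each product in steps 3 and 4 is a sum of client messages of at most $2nrq$ numbers, twice the FedPHM upload for the layer. A trainer sends $O(\ell)$ such messages and keeps its own rows of $V$. An auditor sends one $r\times r$ matrix.

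Each client joins one phase and uses at most $3m$ examples. The expected total is at most $7mKT$.

## 4 Why Unknown Bases Cost Only a Constant Factor

This section states the risk bound, derives the per-client threshold, and compares density with rank. Proofs are in Appendix A.

### 4.1 Representation and Estimation with Learned Bases

**Theorem 1.** *There are absolute constants $C_1,C_\star,C$ with the following property. Let $\dim\mathcal S\le n$ and $m>C_\star n\rho(\mathcal S)$. Put $\kappa=m/(C_\star n)$ and $\chi=\chi_\kappa(\mathcal S)$. Suppose that*

$$K\ge C_\star\mu\ell^7\Big(n+\frac{d_{\rm in}}m\Big),\qquad \varepsilon\ge E_{\mathcal S}+C_\star\sigma^2\Big(\frac{n^3}{m}+\ell^4\frac{nrq}{Km}\Big). \tag{9}$$

*Then every client accepts with probability at least $0.99$. There is a training event $\mathcal A$ of probability at least $1-\delta$ such that*

$$\mathbb E[\mathrm{Risk}\mid\mathcal A]\le C\chi\varepsilon. \tag{10}$$

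*Given $\mathcal A$, the expected number of arithmetic operations is polynomial in $K,m,d_{\rm in},d_{\rm out},T$ and $\log\chi$.*

The algorithm is given neither $\mathcal S$ nor its scaling. The three terms bounding $\varepsilon$ are the approximation error, the cost of $n^3$ private parameters, and the cost of $nrq$ shared parameters. For $\chi=O(1)$, the first two give the trade-off proposed for FedPHM, up to a constant.

The conditioning on $\mathcal A$ can be removed. Put $D'=16\mu^2D^2/\varepsilon$, take $\delta=\varepsilon/D'$, and project $\widehat W$ onto the Frobenius ball of radius $\sqrt{D'}$. By (2), the projection and the failure event each add $O(\varepsilon)$.

### 4.2 The Per-Client Threshold

**Corollary 1.** *Let $\sigma=0$ and let the population lie in $\mathcal V_{\mathcal S}$, with $\mathcal S$ unknown. For every $\varepsilon'>0$, ScalePHM reaches risk $\varepsilon'$ with $O(m^\star(\mathcal S))$ examples per client, where the constant is absolute. In total it uses $\widetilde O\big(\mu(d_{\rm in}+nm^\star)\big)$ examples.*

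*Proof.* Apply Theorem 1 with $m=\lfloor C_\star n\rho\rfloor+1$ and $\varepsilon=\varepsilon'/(C\chi)$. Lemma 1 ensures that $\chi$ is finite. □

Here $\widetilde O$ hides powers of logarithms of the dimensions, $\mu$, $1/\delta$ and $\chi D/\varepsilon'$. Accuracy and conditioning therefore affect the number of clients only logarithmically, and do not affect the number of examples per client. Theorem 2(a) shows that $m^\star$ examples are necessary even when $\mathcal S$ is known.

### 4.3 Comparison with Rank and Low-Rank Residuals

Let $q\ge r+n-1$, and let $K_i\in\mathbb B$ have ones at the positions $(u,u+i-1)$ and zeros elsewhere. Consider

$$S_i=\operatorname{diag}(1,\tau,\dots,\tau)\,K_i,\qquad i=1,\dots,n. \tag{11}$$

For $0<\tau\le1$, every nonzero combination has rank $r$, so $\rho=n/r$. The choice $Q=\operatorname{diag}(1,\tau^{-2},\dots,\tau^{-2})$ gives $\chi\le\tau^{-2}$. Hence $m=1$ is allowed whenever $n^3<d_{\rm out}/C_\star$. Training then uses three examples per client, and one example fits all of a new client's private parameters. At $\tau=0$, the threshold jumps to $n^2$.

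This example also shows that some dependence on $\chi$ is unavoidable under noise. Give the interactions independent $\mathcal N(0,v)$ entries, and fix $\sigma>0$ and $m<n^2$. For any inputs, the Bayes risk is continuous in $\tau$. At $\tau=0$ it is at least $v(n^3-mn)$, and $v$ is arbitrary.

A single full-rank client difference does not ensure a small threshold. Use $\tau=1$ for $S_1$ and $\tau=0$ for the other bases. Client differences can then have full rank, yet $m^\star\ge n(n-1)$.

For comparison, take a private rank-one residual $uv^\top$ with known $u$ and standard Gaussian $v$. Each example reveals one linear functional of $v$, so the relative error is at least $1-m/d_{\rm in}$. For a square layer, a PHM family with the same order of private parameters can need just one example.

## 5 Lower Bounds

The bounds below allow arbitrary computation and communication. A procedure may also decline a new batch, based on its inputs and the training data, with conditional probability at most $1/2$. Let $N_{\rm tot}$ be the number of training examples.

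**Theorem 2.**

*(a) For every $\mathcal S$, some Gaussian population in $\mathcal V_{\mathcal S}$ forces*

$$\mathrm{Risk}\ge\Big(1-\frac m{n\rho(\mathcal S)}\Big)\mathbb E\|W\|_F^2,$$

*even if $\sigma=0$ and the population is known.*

*(b) For $\sigma=0$, some prior on Gaussian PHM populations forces average risk at least $\big(1-(N_{\rm tot}+5m)/d_{\rm in}\big)\mathbb E\|W\|_F^2$.*

*(c) For $\sigma>0$, every procedure has expected risk at least*

$$c\,\sigma^2\Big(\frac{n^3}m+\frac{nrq}{N_{\rm tot}+m}\Big)$$

*on some Gaussian PHM population, where $c>0$ is absolute.*

## 6 Conclusion

The density of the shared bases determines, up to an absolute constant, how many examples a PHM client needs. ScalePHM attains this threshold without knowing the bases, because it learns them together with an output scaling.

The analysis covers one linear layer with isotropic Gaussian inputs, uses $2n$ learned bases, and does not optimize constants. It does not cover the local-SGD procedure of FedPHM. The sharp dependence on $\chi$ under noise and the extension to nonlinear networks remain open.

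## REFERENCES

N. Amsel, P. Avi, T. Chen, F. D. Keles, C. Hegde, C. Musco, C. Musco, and D. Persson. Query efficient structured matrix learning. In *COLT*, 2026.

Anonymous. FedPHM: Communication-efficient personalization through parameterized hypercomplex multiplication. Submitted to *ICLR*, 2027.

A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang. Matrix concentration and equivalent operators on Fock spaces. *arXiv:2610.01982*, 2026.

J. Bennett, A. Carbery, M. Christ, and T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *GAFA*, 2008.

T. Cai, A. Chakraborty, and S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. *arXiv:2610.40713*, 2026.

L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai. Exploiting shared representations for personalized federated learning. In *ICML*, 2021.

H. Derksen and V. Makam. Polynomial degree bounds for matrix semi-invariants. *Advances in Mathematics*, 2017.

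S. Ding, F. Du, and C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. *arXiv:2605.00473*, 2026.

A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson. Operator scaling: Theory and applications. *Foundations of Computational Mathematics*, 2020.

F. Gesmundo, V. Lysikov, and V. Steffan. Quantum max-flow in the bridge graph. *arXiv:2212.09794*, 2022.

L. Gurvits. Classical complexity and quantum entanglement. *JCSS*, 2004.

U. Haagerup and S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. *Documenta Mathematica*, 1999.

D. Halikias and A. Townsend. Structured matrix recovery from matrix-vector products. *arXiv:2212.09841*, 2022.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

D. Heidary. SparseStack is an optimal oblivious subspace embedding. *arXiv:2609.02978*, 2026.

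J. W. Helton, R. Rashidi Far, and R. Speicher. Operator-valued semicircular elements: Solving a quadratic matrix equation with positivity constraints. *IMRN*, 2007.

F. Lust-Piquard and G. Pisier. Non commutative Khintchine and Paley inequalities. *Arkiv för Matematik*, 1991.

G. Magakyan, A. Reisizadeh, C. Park, P. A. Parrilo, and A. Ozdaglar. Collaborative and efficient fine-tuning: Leveraging task similarity. *arXiv:2602.07218*, 2026.

X. Niu, L. Su, J. Xu, and P. Yang. Learning with shared representations: Statistical rates and efficient algorithms. *arXiv:2409.04919*, 2024.

K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Sample efficient linear meta-learning by alternating minimization. *arXiv:2105.08306*, 2021.

N. Tripuraneni, C. Jin, and M. I. Jordan. Provable meta-learning of linear representations. In *ICML*, 2021.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

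C. F. Van Loan and N. Pitsianis. Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*, 1993.

A. Zhang, Y. Tay, S. Zhang, A. Chan, A. T. Luu, S. C. Hui, and J. Fu. Beyond fully-connected layers with quaternions: Parameterization of hypercomplex multiplications with 1/n parameters. In *ICLR*, 2021.

T. Zhang, L. F. Toso, J. Anderson, and N. Matni. Sample-efficient linear representation learning from non-IID non-isotropic data. In *ICLR*, 2024.

## A Proofs

### A.1 Conventions and Standard Tools

We fix constants in the order $C_0$ (in Lemma 5), $C_1$, $C_\star$. A generic $C$ may depend on those already fixed. For large $C_\star$, condition (9) gives $n\sigma^2\le\nu$. We use four standard facts.

**(F1) Moment comparison.** If $f$ is linear with values in a Euclidean space, then (2) and Minkowski's inequality give $\big|\|f(W)\|^2\big|_p\le2\mu p\,\mathbb E\|f(W)\|^2$. The same holds with factor $Cp$ for a linear function of a Gaussian vector or of a Haar orthogonal matrix. It holds with factor $Cp^2$ for a polynomial of degree at most two in a Gaussian vector.

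**(F2) Matrix averages.** For i.i.d. matrices with at most $rq$ rows and columns, symmetrization and the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991) give

$$\Big|\,\Big\|\frac1m\sum_{j\le m}(X_j-\mathbb EX_j)\Big\|^2\Big|_\ell\le\frac{C\ell}m\big|\|X_1\|^2\big|_\ell .$$

**(F3) Relative concentration.** Let $X_1,\dots,X_K\succeq0$ be i.i.d. of size at most $rq$. Suppose $B\succ0$, $\mathbb EX_1\preceq B$ and $\big|\|B^{-1/2}X_1B^{-1/2}\|\big|_\ell\le cK/\ell$, for a small absolute $c$. Then, except with probability $(K+2rq)e^{-\ell}$,

$$-\tfrac12B\preceq\frac1K\sum_kX_k-\mathbb EX_1\preceq\tfrac12B.$$

To see this, normalize $B=I$ and discard terms of norm above $ecK/\ell$. Each is discarded with probability at most $e^{-\ell}$, and the mean moves by at most $1/4$. Matrix Bernstein (Tropp, 2012) bounds the remaining deviation by $1/4$.

**(F4) Subspace iteration.** Except with probability $e^{-\ell}$, step 3 gives

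$$\|(I-UU^\top)\widetilde M\|\le2\sigma_{2n+1}(\widetilde M).$$

Indeed, after $j$ steps the approximation factor is at most $(1+\|G_2G_1^{-1}\|^2)^{1/(4j+2)}$ (Halko et al., 2011, Theorems 9.1–9.2). Here $G_1,G_2$ are standard Gaussian, $G_1$ is square, and both have at most $Kn^2$ rows. With the stated probability, $\|G_2G_1^{-1}\|\le e^{C\ell}$.

### A.2 Existence of the Scaling

*Proof of Lemma 1.* Let $s=\dim\mathcal S$, and let the columns of $B$ be a basis of $\mathcal S$. On $0\prec Q\preceq I$, consider

$$f(Q)=\log\det(B^\top\bar QB)-\kappa\log\det Q.$$

Let $Q$ have orthonormal eigenvectors $u_i$ and eigenvalues $1\ge w_1\ge\dots\ge w_r$. Scan the coordinates $F\mapsto u_i^\top Fe_c$ in order of increasing $i$, keeping each one that is independent on $\mathcal S$ of those before it. This selects $s$ coordinates with a nonzero minor of $B$. For $0\le j<r$, the number selected with $i>j$ is

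$$\dim\{F\in\mathcal S:u_i^\top F=0\text{ for all }i\le j\}\le\rho\,(r-j).$$

Call a set of $s$ coordinates admissible if it obeys these counting bounds. By summation by parts, the product of its weights $w_i$ is at least $(\det Q)^\rho$.

The largest squared admissible minor is a positive continuous function of $(u_i)\in O(r)$. It is therefore at least some $c_{\mathcal S}>0$. The Cauchy–Binet formula gives

$$f(Q)\ge\log c_{\mathcal S}-(\kappa-\rho)\log\det Q,$$

so $f$ attains its minimum.

The gradient of $f$ is $\sum_iS_i^\star S_i^{\star\top}-\kappa Q^{-1}$, for any $Q$-orthonormal basis $(S_i^\star)$. Every direction $-vv^\top$ is feasible, so the gradient at the minimum is negative semidefinite. This is (4). The condition is unchanged when $Q$ is multiplied by a positive scalar, so we may normalize $Q\succeq I$. □

### A.3 Conditioning of the Local Design

**Lemma 2.** *Let $Z=(Z_1,\dots,Z_n)$ have i.i.d. centered Gaussian column blocks. Suppose that, for some $0<t\le1$,*

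$$\mathbb EZ_b^\top Z_b\preceq I,\qquad \mathbb E\|Z_b\|_F^2\le2n,\qquad \mathbb EZ_bZ_b^\top\preceq\frac{t^2}nI.$$

*Then $X=Z^\top Z-\mathbb EZ^\top Z$ satisfies $\big|\|X\|\big|_p\le Cpt$ for all $p\ge1$.*

*Proof.* Suppose symmetric matrices $B_1,\dots,B_k$ satisfy $\|B_j\|\le\alpha$ and $\|B_iB_j\|\le\gamma^2$ for $i\ne j$. Then $\|\sum_jB_j^2\|$ equals the norm of the block matrix $(B_iB_j)$, which is at most $\alpha^2+k\gamma^2$. Expanding $(\sum_jB_j)^2$ gives

$$\Big\|\sum_jB_j\Big\|\le\alpha+2k\gamma. \tag{12}$$

Write $Z_b=\sum_cg_{cb}L_c$ with independent standard Gaussians $g_{cb}$. Put $\eta=t^2/n$ and $h_k=1+kn^{-1/4}$.

On polynomials in Gaussian $L^2$, multiplication by $g_{cb}$ equals $\partial_{cb}^*+\partial_{cb}$. Split multiplication by $Z$ accordingly as $Z_++Z_-$. The $k$-th Wiener chaos is the symmetric $k$-th tensor power of the space indexed by $(c,b)$. On it,

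$$\partial_{cb}\partial^*_{c'b'}-\delta_{cc'}\delta_{bb'}=\partial^*_{c'b'}\partial_{cb}=\sum_{j\le k}(e_{c'}e_c^\top)^{(j)}\otimes(e_{b'}e_b^\top)^{(j)},$$

where $(j)$ marks the tensor factor.

*The raising part.* On the $k$-th chaos,

$$Z_+^*Z_+-\mathbb EZ^\top Z=\sum_{j\le k}B_j\otimes F_j,\qquad B_j=\sum_{c,c'}L_c^\top L_{c'}\otimes(e_{c'}e_c^\top)^{(j)}.$$

Here $F_j$ swaps the column-block index with the $b$-index of factor $j$. Bound operator norms by Frobenius norms on the factors involved, and use $\sum_cL_cL_c^\top\preceq\eta I$. For $i\ne j$,

$$\|B_j\|^2\le\sum_{c,c'}\|L_c^\top L_{c'}\|_F^2\le2\eta n,$$

$$\|B_iB_j\|^2\le\sum_{c,c',d,d'}\|L_c^\top L_{c'}L_d^\top L_{d'}\|_F^2\le\eta^2\Big\|\sum_cL_c^\top L_c\Big\|_F^2\le2\eta^2n.$$

By (12), $\|Z_+^*Z_+-\mathbb EZ^\top Z\|\le3th_k$. In particular $\|Z_+\|^2\le4h_k$.

*The lowering part.* For a vector $\theta=(\theta_b)$ with entries in the $k$-th chaos,

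$$\|Z_-\theta\|^2\le\eta\sum_c\Big\|\sum_b\partial_{cb}\theta_b\Big\|^2=\eta\Big\langle\theta,\sum_{j\le k}\Theta_j\theta\Big\rangle,\qquad \Theta_j=\sum_{b,b'}e_be_{b'}^\top\otimes(e_be_{b'}^\top)^{(j)}.$$

We have $\Theta_j^2=n\Theta_j$, and $\Theta_i\Theta_j\Theta_i=\Theta_i$ for $i\ne j$. Thus $\|\Theta_j\|=\|\Theta_i\Theta_j\|=n$, and (12) gives $\|Z_-\|^2\le2t^2h_k$.

*Moments.* The operators $Z_\pm^*Z_\pm$ preserve each chaos, so these bounds hold on all polynomials of degree at most $k$. Expanding $\langle Z\theta',Z\theta\rangle$ shows that multiplication by $X$ has norm at most $Cth_{k+2}$ on that space.

The Gaussian Poincaré inequality gives $\mathbb E\|X\|_F^2\le4n\eta\,\mathbb E\|Z\|_F^2\le8t^2n^2$. Multiplying the columns of $X$ by $X$ another $k-1$ times yields

$$\mathbb E\|X\|^{2k}\le\mathbb E\|X^k\|_F^2\le8n^2(Cth_{2k})^{2k}.$$

Take $k=\lceil p+\log n\rceil$. Then $(8n^2)^{1/2k}\le C$ and $h_{2k}\le Cp$. □

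### A.4 Error of the Local Fit

By construction, every state satisfies

$$\Lambda\succeq\nu I,\qquad \pi(\Phi)\preceq2\Lambda,\qquad\text{where }\Phi=\Phi_S(\Lambda). \tag{13}$$

Put $\Delta=I-S\Pi$ and $\Xi=\Delta\Sigma\Delta^\top$. Call the state *valid* if

$$\Pi\Sigma\Pi^\top\preceq C_0I,\quad \Xi\preceq C_0\lambda\bar\Lambda,\quad \operatorname{tr}(\bar\Lambda^{-1}\Xi)\le C_0n\lambda,\quad \pi(\Xi)\preceq C_0\Lambda. \tag{14}$$

The initial state is valid because $\operatorname{tr}\Sigma\le D$.

**Lemma 3.** *For large $C_1$, a client accepts with probability at least $0.99$, independently of $W$. Suppose the state is valid, and condition on acceptance. Then $R=W-\widehat W$ satisfies, for all $B\succeq0$ and $p\ge1$,*

$$\mathbb E[R][R]^\top\preceq C(\Xi+\Phi),\qquad \big|\operatorname{tr}(B[R][R]^\top)\big|_p\le C\mu p^3\operatorname{tr}\big(B(\Xi+\Phi)\big).$$

*The constant depends only on $C_0$.*

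*Proof.* For a linear map $L$ into $\mathbb B$, define the design

$$Z(L):(v_b)_{b\le n}\longmapsto m^{-1/2}\Big(\Lambda^{-1/2}\sum_b(Lv_b)x_{jb}\Big)_{j\le m}.$$

Its column blocks are i.i.d. centered Gaussian. Their two second moments are $L^\top\bar\Lambda^{-1}L$ and $m^{-1}I_m\otimes\Lambda^{-1/2}\pi(LL^\top)\Lambda^{-1/2}$.

Let $Z=Z(SH^{-1/2})$ and $Y=Z(\lambda^{-1/2}\Delta\Sigma^{1/2})$. By (13), Lemma 2 applies to $Z$ with $t^2=2/C_1$. The normalized Hessian for each output block is $\mathcal H=Z^\top Z+I_n\otimes\lambda H^{-1}$, and its mean is $I$. Markov's inequality gives $\mathcal H\succeq I/2$ with probability at least $0.99$.

From now on, assume validity and condition on acceptance. By (14), Lemma 2 applies to $Y/\sqrt{C_0}$, so $\big|\|Y\|^2\big|_p\le Cp$. Conditioning changes this only by a constant factor.

Write $W_{ab}=\Sigma^{1/2}w_{ab}$ with $\mathbb E\sum_{a,b}w_{ab}w_{ab}^\top\preceq I$, and put $w_a=(w_{ab})_b$. Substituting $W_{ab}=S\Pi W_{ab}+\Delta W_{ab}$ into the normal equations gives

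$$R_{ab}=\Delta W_{ab}-\sqrt\lambda\,SH^{-1/2}\theta_{ab},\qquad \theta_a=\mathcal Mw_a+\lambda^{-1/2}\mathcal H^{-1}Z^\top\zeta_a, \tag{15}$$

where

$$\mathcal M=\mathcal H^{-1}\big(Z^\top Y-I_n\otimes\sqrt\lambda\,H^{-1/2}\Pi\Sigma^{1/2}\big),\qquad \zeta_a=m^{-1/2}(\Lambda^{-1/2}\xi_{ja})_j .$$

Since $\|\mathcal H^{-1}Z^\top\|^2\le2$, we have $\|\mathcal M\|\le C(1+\|Y\|)$.

We claim that, for each unit vector $u$, the sum $\sum_{a,b}\langle u,\theta_{ab}\rangle^2$ has mean at most $C$ and $L^p$ norm at most $C\mu p^3$.

Given the inputs, the noise term in (15) is Gaussian with covariance at most $2\sigma^2(\nu m\lambda)^{-1}I\preceq2n^{-2}I$. Its contribution satisfies the claim by (F1).

For the other term, rotate the block index of all inputs by an independent Haar matrix $O\in O(n)$. This preserves their conditional law and replaces $\mathcal M$ by $(O\otimes I)\mathcal M(O^\top\otimes I)$. The contribution therefore has the law of

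$$\sum_a\big\|(I_n\otimes u^\top)\mathcal M(O^\top\otimes I)w_a\big\|^2.$$

Its mean over $W$ and $O$ is at most $n^{-1}\|(I_n\otimes u^\top)\mathcal M\|_F^2\le\|\mathcal M\|^2$. Apply (F1) in $W$, then in $O$, and finally use the moment bound on $Y$. This proves the claim.

Now test (15) against $F\in\mathbb B$, and note that $\|\sqrt\lambda H^{-1/2}S^\top F\|^2=\langle F,\Phi F\rangle$. The term $\Delta W$ is covered by (F1). This gives the first assertion, and the second for rank-one $B$. Minkowski's inequality extends it to all $B\succeq0$. □

**Lemma 4.** *For an accepted client in a valid state, let $N=\widetilde W-W$ and $\Sigma_N=\mathbb E[N][N]^\top$. Given $W$ and the first batch, $N$ is centered, and every layer $F$ satisfies*

$$\mathbb E\big[\langle F,N\rangle^2\mid R\big]\le\frac{2\|R^\top F\|_F^2+\sigma^2\|F\|_F^2}{m}. \tag{16}$$

*For large $C_1$ and all $B\succeq0$,*

$$\Sigma_N\preceq\lambda\bar\Lambda,\qquad \big|\operatorname{tr}(B[N][N]^\top)\big|_\ell\le C\mu\ell^5\lambda\operatorname{tr}(B\bar\Lambda),\qquad \big|\|\bar\Lambda^{-1/2}[N]\|^2\big|_\ell\le\frac{C\lambda K}{C_\star\ell}. \tag{17}$$

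*Proof.* We have $N=\frac1m\sum_j\big((Rx_j+\xi_j)x_j^\top-R\big)$. The bound $\operatorname{Var}(x^\top Ax)\le2\|A\|_F^2$ gives (16). Summing over test layers supported on one block gives

$$\mathbb E\big[[N][N]^\top\mid R\big]\preceq\frac nm\,\overline{2\pi([R][R]^\top)+n\sigma^2I}. \tag{18}$$

By Lemma 3, (13) and (14), the mean of the right side is at most $(Cn/m)\bar\Lambda$. Here $C$ depends only on $C_0$, so choosing $C_1\ge C$ proves the first bound in (17).

For the second bound, apply the quadratic case of (F1) given $R$. Then use (18) and the moment bound of Lemma 3 with the operator $\overline{\pi(B)}$.

For the third, arrange the blocks of $Rx+\xi$ and of $x$ as matrices $\mathsf E\in\mathbb R^{r\times n}$ and $\mathsf X\in\mathbb R^{q\times n}$. Then $[(Rx+\xi)x^\top]=\mathsf E\otimes\mathsf X$. Given $R$, Gaussian moment bounds yield

$$\big|\|\mathsf X\|^2\big|_{2\ell}\le C\ell q,\qquad \big|\|\Lambda^{-1/2}\mathsf E\|^2\big|_{2\ell}\le C\ell\Big(\|\bar\Lambda^{-1/2}[R]\|_F^2+\frac{\sigma^2r}\nu\Big). \tag{19}$$

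Also $\operatorname{tr}\big(\bar\Lambda^{-1}(\Xi+\Phi)\big)\le Cn\lambda$, since $\Phi\preceq\lambda\bar\Lambda$ has rank at most $2n$. By (F2), Hölder's inequality and Lemma 3, the required norm is at most

$$C\lambda\Big(\frac{\mu\ell^6nq}m+\frac{\ell^3\sigma^2nrq}{m\varepsilon}\Big). \tag{20}$$

By (9), the bracket is at most $2K/(C_\star\ell)$. □

### A.5 One Phase Preserves Validity

**Lemma 5.** *From a valid state, a phase produces a valid state except with probability $\delta/T$.*

*Proof.* The eigenvalues of $\Sigma$ beyond the $n$-th sum to at most $E_{\mathcal S}\le\varepsilon$. Since $\lambda\bar\Lambda\succeq(\varepsilon/n)I$,

$$\operatorname{tr}\big(\Sigma(\Sigma+\lambda\bar\Lambda)^{-1}\big)\le2n,\qquad \sigma_{2n+1}(\bar\Lambda^{-1/2}\Sigma\bar\Lambda^{-1/2})\le\lambda. \tag{21}$$

*The trainers.* Until (22), use coordinates on $\mathbb B$ in which $\bar\Lambda=I$. Define $M$ like $\widetilde M$, with the true layers in place of the proxies.

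Apply (F3) to the matrices $[W_k][W_k]^\top$ with $B=\Sigma+\lambda I$. Its hypothesis follows from (F1), (9) and (21). Apply it also to each of the two sets of proxy errors with $B=\lambda I$, using (17). For large $C_\star$ we obtain

$$\tfrac12(\Sigma+\lambda I)\preceq MM^\top+\lambda I\preceq\tfrac32(\Sigma+\lambda I),\qquad \|\widetilde M-M\|^2,\ \|\widetilde M'-M\|^2\le\tfrac32\lambda.$$

Let $\mathcal E$ be the event that these bounds and (F4) hold. On $\mathcal E$, the constants up to (22) are numerical and do not depend on $C_0$.

By (21), $\sigma_{2n+1}(M)^2\le2\lambda$, so $\|(I-UU^\top)\widetilde M\|\le C\sqrt\lambda$. We have $\|V\|\le1$ and $U^\top\widetilde MV=G^{1/2}-\lambda G^{-1/2}$. Hence

$$S_+=UG^{1/2}+F,\qquad F=(\widetilde M'-UU^\top\widetilde M)V-\lambda UG^{-1/2},\qquad \|F\|\le C\sqrt\lambda.$$

Put $\widetilde\Sigma=\widetilde M\widetilde M^\top+\lambda I$. Then $\Pi_+\widetilde\Sigma\Pi_+^\top=I$ and $I-J=I-UU^\top-F\Pi_+$. It follows that $\|(I-J)\widetilde\Sigma^{1/2}\|\le C\sqrt\lambda$. Moreover, $\Sigma+\lambda I\preceq8\widetilde\Sigma$. In the original coordinates, for a numerical constant $C'$,

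$$\Pi_+(\Sigma+\lambda\bar\Lambda)\Pi_+^\top\preceq8I,\qquad (I-J)(\Sigma+\lambda\bar\Lambda)(I-J)^\top\preceq C'\lambda\bar\Lambda. \tag{22}$$

Together with (21), this gives

$$\operatorname{tr}(\bar\Lambda^{-1}\Xi_+)\le2C'n\lambda,\qquad J\bar\Lambda J^\top\preceq C\bar\Lambda. \tag{23}$$

*The auditors.* Condition on the trainers and on $\mathcal E$. An auditor's residual layer is $R^\circ=(I-J)W-JN$. Since $N$ is conditionally centered, its upload has mean

$$\Psi=\pi(\Xi_++J\Sigma_NJ^\top)+n\sigma^2I. \tag{24}$$

The operator $J$ has rank at most $2n$, so (23) gives $\operatorname{tr}(J^\top\bar\Lambda^{-1}J\bar\Lambda)\le Cn$. By (F1), (17) and (23),

$$\big|\|\bar\Lambda^{-1/2}[R^\circ]\|_F^2\big|_\ell\le C\mu\ell^5n\lambda.$$

Apply (19) with $R^\circ$ in place of $R$. The operator norm of the upload, normalized by $\Lambda$, has $L^\ell$ norm at most $C(\mu\ell^6n\lambda+\ell\sigma^2r/\nu)$. Because $\lambda\le C_1q/m$, this is at most a constant times the bracket in (20). Thus (F3) applies with $B=\Psi+\Lambda$ and gives

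$$\pi(\Xi_+)\preceq\Psi\preceq2\widehat\Psi+\Lambda\preceq4\Gamma. \tag{25}$$

*The scaling loop.* The iterates increase and are bounded by $\Gamma+\pi(S_+S_+^\top)$. Each step that fails the stopping test at least doubles the determinant. The loop therefore always stops, and

$$\Gamma\preceq\Lambda_+\preceq\Gamma+\pi(\Phi_+),\qquad \Phi_+=\Phi_{S_+}(\Lambda_+). \tag{26}$$

Since $\Lambda_+\succeq\Lambda/4$, the bounds (22), (23) and (25) give (14) with $C_0=8C'+8$. We used (F3) four times and (F4) once, so the failure probability is at most $9(K+rq)e^{-\ell}\le\delta/T$. □

### A.6 Contraction in the Unknown Scaling

*Proof of Theorem 1.* Take $Q$ and $(S_i^\star)$ from (4). Let $P$ be the $\bar Q$-orthogonal projection onto $\mathcal S$, and put $P_\perp=I-P$. Write $\|X\|_Q^2=\operatorname{tr}(X^\top\bar QX)$. Define

$$\psi(\Lambda)=\lambda\operatorname{tr}(\bar QP\bar\Lambda P^\top),\qquad \beta=\|P_\perp S\|_Q^2,\qquad \Omega=\psi(\Lambda)+\beta.$$

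We have $\psi(\Lambda)=\lambda\operatorname{tr}\big(\Lambda Q\sum_iS_i^\star S_i^{\star\top}Q\big)$. Hence (4) gives, for $X\succeq0$ on $\mathbb B$,

$$\psi(\pi(X))\le\lambda\kappa\operatorname{tr}(\bar QX),\qquad \psi(\nu I)\le\chi\varepsilon,\qquad \|P_\perp\Sigma^{1/2}\|_Q^2\le\chi\varepsilon. \tag{27}$$

The factor $\lambda\kappa=C_1/C_\star$ is small. This is where the density enters.

*The potential controls the error.* For $X\succeq0$, orthogonality gives

$$\operatorname{tr}(\bar QX)=\operatorname{tr}(\bar QPXP^\top)+\operatorname{tr}(\bar QP_\perp XP_\perp^\top). \tag{28}$$

For $X=\Phi$, use $\Phi\preceq\lambda\bar\Lambda$ in the first term and $\Phi\preceq SS^\top$ in the second. For $X=\Xi$, use (14) and the identity $P_\perp\Delta\Sigma^{1/2}=P_\perp\Sigma^{1/2}-P_\perp S\,\Pi\Sigma^{1/2}$. We obtain

$$\operatorname{tr}(\bar Q\Phi)\le\Omega,\qquad \operatorname{tr}(\bar Q\Xi)\le C(\Omega+\chi\varepsilon). \tag{29}$$

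The first bound holds in every state, and the second in every valid state.

*The new bases.* Condition on a valid state. Let $V_k$ be trainer $k$'s rows of $V$, so that

$$S_+=K^{-1/2}\sum_k\big([W_k]+[N_k']\big)V_k.$$

Since $\|V\|\le1$, the terms $W_k$ contribute at most $\chi\varepsilon$ to $\mathbb E\beta_+$.

Given the layers, the first two batches and the randomness of step 3, the matrix $V$ is fixed. The errors $N_k'$ are then independent and centered, so all cross terms vanish. Regard a column of $V_k$ as a matrix $A\in\mathbb R^{n\times n}$. Summing (16) over the test layers $A\otimes Q^{1/2}e_ue_c^\top$ bounds the conditional mean of $\|Q^{1/2}\sum_{a,b}A_{ab}N'_{k,ab}\|_F^2$ by

$$\frac qm\|A\|_F^2\big(2\|[R_k]\|_Q^2+\sigma^2\chi r\big).$$

Now $\|V\|_F^2\le2n$, and $P_\perp$ contracts $\|\cdot\|_Q$. By Lemma 3 and (29),

$$\mathbb E\max_k\|[R_k]\|_Q^2\le K^{1/\ell}\big|\|[R_1]\|_Q^2\big|_\ell\le C\mu\ell^3(\Omega+\chi\varepsilon).$$

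Combining these bounds with (9),

$$\mathbb E\beta_+\le\chi\varepsilon+\frac{Cnq}{Km}\big(\mu\ell^3(\Omega+\chi\varepsilon)+\sigma^2\chi r\big)\le\frac C{C_\star}\Omega+C\chi\varepsilon. \tag{30}$$

*The new scaling.* On $\mathcal E$, the bounds (17), (22) and (23) give $\Xi_++J\Sigma_NJ^\top\preceq C\lambda\bar\Lambda$ and $\Pi_+(\Sigma+\Sigma_N)\Pi_+^\top\preceq8I$. Splitting as in (28),

$$\operatorname{tr}\big(\bar Q(\Xi_++J\Sigma_NJ^\top)\big)\le C(\Omega+\beta_++\chi\varepsilon).$$

By (24) and (27), on $\mathcal E$ we have

$$\mathbb E[\psi(\widehat\Psi)\mid\text{trainers}]\le C\lambda\kappa(\Omega+\beta_++\chi\varepsilon)+\chi\varepsilon. \tag{31}$$

Next, (26), (27) and (29) give $\psi(\Lambda_+)\le\psi(\Gamma)+\lambda\kappa\Omega_+$. Therefore

$$(1-\lambda\kappa)\Omega_+\le\tfrac14\Omega+\chi\varepsilon+\psi(\widehat\Psi)+\beta_+.$$

Insert (30) and (31), and take $C_\star$ large. Then

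$$\mathbb E[\Omega_+\mathbf 1_{\mathcal E}]\le\tfrac12\Omega+C\chi\varepsilon. \tag{32}$$

*Iteration.* Let $\mathcal A_t$ be the event that $\mathcal E$ and (25) hold in each of the first $t$ phases, and put $\mathcal A=\mathcal A_T$. By Lemma 5, $\Pr(\mathcal A)\ge1-\delta$, and all states are valid on $\mathcal A$.

Initially $\Omega_0\le\chi n(1+\lambda)D\le2^T\chi\varepsilon$. By (32),

$$\mathbb E[\Omega_t\mathbf 1_{\mathcal A_t}]\le(2^{T-t}+C)\chi\varepsilon.$$

Since $Q\succeq I$, Lemma 3 and (29) give $\mathrm{Risk}\le C(\Omega_T+\chi\varepsilon)$ on $\mathcal A$. This proves (10).

Finally, (26) and (29) give $\operatorname{tr}(\Lambda_+-\Gamma)\le\Omega_+$, while $\Gamma\succeq\nu I$. The scaling loop thus takes at most $1+r\log_2(1+\Omega_+/\nu)$ steps. By Jensen's inequality, its expected length given $\mathcal A$ is $O(r(T+\log\chi))$. All other steps are standard matrix operations. □

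### A.7 Lower Bounds

*Proof of Theorem 2.* Acceptance depends only on observed data, so it leaves posterior distributions unchanged. Given the training data, it multiplies the density of the new inputs by at most two.

(a) Let $\mathcal U$ attain (3), and let $W$ be standard Gaussian on $\mathcal V_{\mathcal U}$, which has dimension $n^2\dim\mathcal U$. For any inputs, the responses are a linear function of $W$ of rank at most $mn\dim\operatorname{ran}\mathcal U$. The posterior covariance is the orthogonal projection onto its kernel. Its trace is at least $n^2\dim\mathcal U\,\big(1-m/(n\rho)\big)$.

(b) Draw $S_1,\dots,S_n$ with independent standard Gaussian entries. A client draws a standard Gaussian $A\in\mathbb R^{n\times n}$ and sets $W_{1b}=\sum_iA_{ib}S_i$, with all other blocks zero. Then $\mathbb E\|W\|_F^2=rn^2q$. Reveal every client's $A$ to the procedure.

Each of the $r$ active output rows is now an independent regression in $nq$ unknowns, with features $\phi=(A\otimes I_q)x$. After training, its posterior covariance is a projection of rank at least $nq-N_{\rm tot}$, independent of the new client's $A$. The new batch subtracts a projection of rank at most $m$.

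The error in each row is the trace of the resulting covariance against $AA^\top\otimes I_q$. Since $\mathbb EAA^\top=nI$ and $\mathbb E\|A\|^2\le5n$, the total is at least $rn(nq-N_{\rm tot}-5m)$.

(c) First fix a known $\mathcal S$ of dimension $n$, and let $W$ be centered Gaussian on $\mathcal V_{\mathcal S}$ with covariance $(\sigma^2/m)I$. The expected posterior precision is at most $(3m/\sigma^2)I$. Convexity of the matrix inverse gives risk at least $\sigma^2n^3/(3m)$.

Next use the construction in (b), with the entries of the bases having variance $v=\sigma^2/(n(N_{\rm tot}+m))$. Given the new client's $A$, the expected posterior precision of a row is at most

$$\big(v^{-1}+\sigma^{-2}(nN_{\rm tot}+2m\|A\|^2)\big)I.$$

By the same convexity, the average risk is at least

$$rq\;\mathbb E\frac{\|A\|_F^2}{v^{-1}+\sigma^{-2}(nN_{\rm tot}+2m\|A\|^2)}\ge\frac{c\,\sigma^2nrq}{N_{\rm tot}+m}.$$

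The last step holds because $\|A\|_F^2\ge n^2/4$ and $\|A\|^2\le50n$ with probability bounded below by an absolute constant. The larger of the two lower bounds is at least half their sum. □
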